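# HOW FACTOR STRUCTURE CREATES CONCURVITY: EXTREME ADDITIVE PRINCIPAL COMPONENTS OF GAUSSIAN INTERACTION MODELS

Claude

*Autonomous unpublished manuscript*

Small additive principal components (APCs) describe concurvity, and large ones describe factor structure. For Gaussian variables the two are kept apart, since each end of the APC spectrum equals the corresponding end of the spectrum of the correlation matrix. We show that this separation fails once hierarchically orthogonal interactions are included, and we determine by how much.

For jointly Gaussian variables with correlation eigenvalues in $[\lambda,\Lambda]$, $\lambda>0$, and interactions of order at most $d$, the APC spectrum lies between constant multiples of $\lambda^d/\Lambda^{d-1}$ and $\Lambda^d/\lambda^{\lfloor d/2\rfloor}$. The variance inflation of the terms of order $k$ is at most a constant multiple of $\Lambda^{d-k}/\lambda^d$. The constants depend on $d$ alone. Whenever $\lambda\le1/2$ and $\Lambda\ge3$, each of these orders is attained by some correlation matrix. For $k=d$ and $\lambda\le1/d$, the best constant is exactly 1.

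*AMS subject classifications.* Primary 62H25; secondary 62G08, 60G15.

*Key words and phrases.* Concurvity, functional ANOVA, Gaussian copula, horseshoe effect, variance inflation.

## 1. Introduction

Additive principal component analysis compares the variance of a sum $\sum_i\phi_i(X_i)$ with the total variance of its terms. Donnell, Buja and Stuetzle (1994), DBS henceforth, give different meanings to the two ends of the resulting spectrum. Small values signal concurvity, which makes the terms of an additive fit unstable. Large values signal factor structure.

The Gaussian distribution supports this distinction perfectly. If the eigenvalues of the correlation matrix lie in $[\lambda,\Lambda]$, then

$$\lambda\sum_i\operatorname{var}\phi_i\le\operatorname{var}\sum_i\phi_i\le\Lambda\sum_i\operatorname{var}\phi_i .\tag{1}$$

Each inequality involves only its own end of the linear spectrum. Thus there is no concurvity without collinearity, and the polynomial transforms known as horseshoes are never more extreme than the linear ones.

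In their closing section, DBS propose applying APC analysis to the main effect and interaction spaces of a functional ANOVA model [see also Buja (1994)]. Our question is whether the two ends of the spectrum then remain separate. They do not. A large linear principal component can create concurvity, and a small one can create a large APC. We find the exact worst-case order of both effects for Gaussian variables, for every interaction order $d$ and all $\lambda\le1/2$, $\Lambda\ge3$. Up to factors depending only on $d$, the first cases are:

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| lower end | $\lambda$ | $\lambda^2/\Lambda$ | $\lambda^3/\Lambda^2$ | $\lambda^4/\Lambda^3$ |
| upper end | $\Lambda$ | $\Lambda^2/\lambda$ | $\Lambda^3/\lambda$ | $\Lambda^4/\lambda^2$ |

Inequality (1) goes back to Lancaster (1957) for two variables. DBS (Section 4.7) derive it from Styan (1973), and Guo and Zhang (2022) extend it to pairwise Gaussian vectors and processes.

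For interactions, the standard lower bound is Lemma 3.1 of Stone (1994), generalized by Chastaing, Gamboa and Prieur (2012). It decays exponentially in the number of terms and needs a lower bound on the density that no correlated Gaussian satisfies. Il Idrissi, Bousquet, Gamboa, Iooss and Loubes (2023) assume instead that a $2^p\times2^p$ matrix of subspace angles is positive definite. Ferrere, Bousquet, Gamboa and Loubes (2026) use constants of the kind studied here to convert the error of a fit into errors of its terms.

In the Gaussian case, Rahman (2014) computes decompositions with Hermite polynomials, and the preprint *When is interaction order identifiable?* (2026) solves a minimal configuration in closed form. Sums of Gaussian marginal $L_2$ spaces are closed by a theorem of Hartz (2012) on Fock spaces. To our knowledge, the orders in the table are new for every $d\ge2$.

Section 2 gives the definitions and results. Section 3 shows both effects in examples with two-variable interactions. Section 4 collects the tools, and Section 5 contains the proofs.

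## 2. Definitions and results for interaction APCs

**2.1. *Definitions.*** Let $X\sim\mathcal N_p(0,R)$, where $R$ belongs to the class $\mathcal R(\lambda,\Lambda)$ of correlation matrices, of any size, with eigenvalues in $[\lambda,\Lambda]$. We always assume $0<\lambda\le1\le\Lambda$. The symbol $\subset$ allows equality.

For $S\subset\{1,\dots,p\}$, let $E_S$ be conditional expectation given $X_S=(X_i)_{i\in S}$. The space of pure interactions of $X_S$ is

$$H_S=\{\phi\in L_2(X_S):E_T\phi=0\text{ for all }T\subsetneq S\}.$$

Write $P_S$ for the orthogonal projection onto $H_S$. These spaces are unchanged by one-to-one measurable transformations of the single variables, so all results apply to Gaussian copulas with continuous marginals.

DEFINITION 2.1. Let $(\phi_S)$ range over the nonzero families with $\phi_S\in H_S$, $1\le|S|\le d$. The *extreme APC values of order $d$* are

$$\mu_-=\inf\frac{\operatorname{var}\sum_S\phi_S}{\sum_S\operatorname{var}\phi_S},\qquad \mu_+=\sup\frac{\operatorname{var}\sum_S\phi_S}{\sum_S\operatorname{var}\phi_S}.$$

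For $1\le k\le d$, the *variance inflation factor* $\mathrm{VIF}_{k,d}$ is the least constant for which

$$\sum_{|S|=k}\operatorname{var}\phi_S\le\mathrm{VIF}_{k,d}\cdot\operatorname{var}\sum_S\phi_S$$

holds for all such families.

The numbers $\mu_\pm$ are the ends of the spectrum of the APC operator $[\mathbf P\Phi]_S=P_S\sum_T\phi_T$. We use infima and suprema because $\mathbf P-\mathbf I$ need not be compact when $d\ge2$. For example, let $p=3$, let $X_1,X_2$ have correlation $\rho\neq0$, and let $X_3$ be independent of them. Then $\phi_{13}=h(X_3)X_1$ and $\phi_{23}=-h(X_3)X_2$ form an eigenfunction with eigenvalue $1-\rho$ for every nonzero centered $h$.

**2.2. *The two ends of the spectrum.*** We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d$.

THEOREM 2.2. *For every $R\in\mathcal R(\lambda,\Lambda)$,*

$$\mu_-\gtrsim\frac{\lambda^d}{\Lambda^{d-1}},\qquad \mu_+\lesssim\frac{\Lambda^d}{\lambda^{\lfloor d/2\rfloor}}.$$

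*If $\lambda\le1/2$ and $\Lambda\ge3$, some $R\in\mathcal R(\lambda,\Lambda)$ satisfies both reverse inequalities, again with constants depending only on $d$.*

The next result shows which terms of the model are affected.

THEOREM 2.3. *For every $R\in\mathcal R(\lambda,\Lambda)$ and $1\le k\le d$,*

$$\mathrm{VIF}_{k,d}\lesssim\Lambda^{d-k}/\lambda^d .$$

*If $\lambda\le1/2$ and $\Lambda\ge3$, then for each $k$ some $R\in\mathcal R(\lambda,\Lambda)$ has $\mathrm{VIF}_{k,d}\gtrsim\Lambda^{d-k}/\lambda^d$.*

Factor structure therefore does the most harm to main effects, while the bound for the highest interactions is free of $\Lambda$. For the latter, the left side of (1) has an exact extension.

THEOREM 2.4. *If $R\in\mathcal R(\lambda,\Lambda)$ and $\lambda\le1/d$, then $\mathrm{VIF}_{d,d}\le\lambda^{-d}$. Equality holds for $d$ independent pairs of variables, each with correlation $1-\lambda$.*

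## 3. Interpretation: two examples with extreme horseshoes

In this section $d=2$. In both examples, quadratic transforms can be arbitrarily more extreme than all linear ones.

**3.1. *Concurvity without collinearity.*** Take four groups of $n$ measurements of a standard normal factor, with independent Gaussian errors. Label the groups $(b,+)$ and $(b,-)$ for $b=1,2$. The error variance is 1 in the plus groups and 4 in the minus groups. The smallest correlation eigenvalue is $1/2$ for every $n$.

The differences of group means $U_b=\bar X_{b+}-\bar X_{b-}$ are free of the factor. Hence $f=U_1U_2$ has variance $25/n^2$.

If $X,X'$ have variances $v,v'$ and covariance 1, the orthogonality conditions show that the main effect of $X$ in $XX'-1$ is

$$\frac{v'}{vv'+1}\,(X^2-v).$$

The coefficient depends on $v'$, so the cancellation that removes the factor from $U_b$ does not remove the main effects. Each of the $2n$ plus variables has main effect $n^{-1}(\frac25-\frac5{11})(X^2-2)$ in $f$. The variances of these effects add up to $144/(3025n)$, and so $\mu_-<526/n$.

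Thus an ordinary one-factor model develops arbitrarily strong concurvity as variables are added. In this example thousands of variables are needed before the bound takes effect.

**3.2. *A large APC without a large factor.*** Let $\lambda\le1/2$ and $\Lambda\ge3$, and put $m=\lfloor1/\lambda\rfloor$ and $n=\lfloor(\Lambda-1)/2\rfloor$. With independent standard normal variables on the right, define

$$X_{g,\pm,t}=\sqrt{1-2\lambda}\,Z_g\pm\sqrt\lambda\,U+\sqrt\lambda\,\eta_{g,\pm,t},\qquad g\le m,\ t\le n.$$

The correlation eigenvalues are $\lambda$, $\lambda+2n(1-2\lambda)$ and $\lambda+2nm\lambda$, all of which lie in $[\lambda,\Lambda]$.

There are $mn^2$ pairs $S=\{(g,+,t),(g,-,t')\}$, each with correlation $\rho=1-3\lambda\ge-1/2$. Let $\zeta_+$ and $\zeta_-$ be the standardized sum and difference of such a pair. Conditioning on either variable shows that

$$\phi_S=(1+\rho)(\zeta_-^2-1)-(1-\rho)(\zeta_+^2-1)$$

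belongs to $H_S$. Its variance is at most 8.

The squared correlations of $U$ with $\zeta_-$ and $\zeta_+$ are $2/3$ and $0$. Hence $\operatorname{cov}(\phi_S,U^2-1)=\frac43(1+\rho)\ge\frac23$, and the Cauchy–Schwarz inequality gives

$$\frac{\operatorname{var}\sum_S\phi_S}{\sum_S\operatorname{var}\phi_S}\ge\frac{mn^2}{36}\gtrsim\frac{\Lambda^2}{\lambda}.\tag{2}$$

For small $\lambda$, the factor $U$ is faint in each variable, but every one of these nearly collinear pairs recovers much of it.

## 4. Structure of Gaussian interaction spaces

We use inner product notation in $L_2(X)$. The facts about Hermite expansions and Wick products used below are standard [Janson (1997)].

**4.1. *Raising and lowering operators.*** Let $V_S$ be the linear span of $X_S$, and let $\mathcal Q_S$ be the polynomials in $X_S$. The $\nu$th *chaos* is the finite-dimensional space of polynomials of degree at most $\nu$ that are orthogonal to all those of lower degree. Each $E_S$ preserves each chaos, and hence so does each $P_S$. The polynomials in $H_S$ are therefore dense in $H_S$, and *all functions below may be taken to be polynomials*.

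For a linear form $v$ in $X$, put $a(v)=\sum_j\langle v,X_j\rangle\partial_j$. Its adjoint is $a^*(v)=v-a(v)$. These operators respectively lower and raise the chaos by one. The $a$'s commute, the $a^*$'s commute, and $[a(v),a^*(w)]=\langle v,w\rangle$. The Wick product is ${:}v_1\cdots v_m{:}=a^*(v_1)\cdots a^*(v_m)1$.

Fix $S$ with $|S|\le d$. The following objects depend on $S$, although the notation does not show it. Let $(Y_i)_{i\in S}$ be the basis of $V_S$ dual to $(X_i)_{i\in S}$. Its Gram matrix is $K=R_S^{-1}$, and $1\le K_{ii}\le1/\lambda$. Put

$$r_{ij}=\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}},\qquad a_i=\frac{a(Y_i)}{\sqrt{K_{ii}}},\qquad \omega_U=\prod_{i\in U}\sqrt{K_{ii}}.$$

For $U\subset S$, write $a_U$, $a_U^*$ and $\partial_U$ for products over $U$. On $\mathcal Q_S$ we have $\partial_U=\omega_Ua_U$ and $[a_i,a_j^*]=r_{ij}$, with $|r_{ij}|\le1$.

Since $\|a_i^*h\|^2=\|h\|^2+\|a_ih\|^2$,

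$$\|a_W^*h\|\le\|a_U^*h\|\quad(W\subset U),\qquad \|a_Uh\|\le|U|!\,\|a_U^*h\|.\tag{3}$$

The second inequality follows by induction. Apply the case $U\setminus i$ to $a_ih$, and then use

$$a^*_{U\setminus i}a_i=a_ia^*_{U\setminus i}-\sum_{j\in U\setminus i}r_{ij}a^*_{U\setminus\{i,j\}}.$$

The next lemma is an instance of the classical Fischer decomposition [see Newman and Shapiro (1966), and compare Rahman (2014)].

LEMMA 4.1. *We have $H_S\cap\mathcal Q_S=a_S^*\mathcal Q_S$. On $\mathcal Q_S$, the operator $M=a_Sa_S^*$ is invertible and $M\ge1$. The operator $G=M^{-1}a_S$ satisfies*

$$Ga_S^*=1,\qquad a_S^*G=P_S,\qquad GP_S=G,\qquad GG^*=M^{-1}.$$

*Moreover, $\|P_Sh\|\le\|a_Jh\|$ for all $h\in\mathcal Q_S$ and $J\subset S$.*

PROOF. Inspection of monomials shows that $\ker a_S=\sum_{i\in S}\mathcal Q_{S\setminus i}$. Taking orthogonal complements in each chaos gives the first claim. The operator $M$ preserves each chaos, and $M\ge1$ by (3). The four identities follow. Finally, (3) gives

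$$\|P_Sh\|^2=\langle a_Jh,a^*_{S\setminus J}Gh\rangle\le\|a_Jh\|\,\|P_Sh\|.\qquad\square$$

Now let $I\subset T\subsetneq S$, $J=S\setminus T$ and $g\in\mathcal Q_T$. Since $a_jg=0$ for $j\in J$, the commutation relations give

$$a_Ja_I^*g=\sum_\sigma\Big(\prod_{j\in J}r_{j\sigma(j)}\Big)a^*_{I\setminus\sigma(J)}\,g,\tag{4}$$

where $\sigma$ runs over the injections of $J$ into $I$. The square of every coefficient is at most

$$q_{S,T}=\prod_{j\in S\setminus T}\ \max_{i\in T}r_{ij}^2,$$

with the convention $q_{S,\emptyset}=0$.

**4.2. *A commutator estimate.*** We need to bound derivatives of $Ga_T^*g$ uniformly in $R$. Controlling an inverse through iterated commutators is a familiar device for pseudodifferential operators [Beals (1977)]. Here the commutators can be computed explicitly.

LEMMA 4.2. *For $U\subset S$, $T\subsetneq S$ and $g\in\mathcal Q_T$,*

$$\|a_UGa_T^*g\|\lesssim q_{S,T}^{1/2}\sum_{W\subset U\cap T}\|a_Wg\|.$$

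PROOF. We work on $\mathcal Q_S$ and write $P=P_S$. By (3), the operators $L_W=a_W^*G$, $W\subset S$, are contractions. Note that $L_\emptyset=G$ and $L_S=P$.

Call an operator *tame* if it is a polynomial in the $L_W$, the $L_W^*$ and the numbers $r_{ij}$, given by an expression that does not depend on $R$. Its norm is then bounded independently of $R$. Up to relabeling, only finitely many expressions occur below for each $d$.

Put $B_i=\sum_{j\in S}r_{ij}L_{S\setminus j}$. Then

$$a_iP=a_ia_S^*G=a_S^*a_iG+B_i.\tag{5}$$

Since $a_i$ preserves $\ker a_S$, we have $Ga_i=Ga_iP$. Multiplying (5) on the left by $G$ therefore gives

$$Ga_i=a_iG+GB_i.$$

Multiplying (5) on the left by $1-P$ and taking adjoints gives $Pa_i^*(1-P)=B_i^*(1-P)$. Also $Ga_i^*P=Ga_S^*a_i^*G=a_i^*G$. Hence

$$Ga_i^*=a_i^*G+GB_i^*(1-P).$$

It follows that

$$[a_i,L_W]=\sum_{j\in W}r_{ij}L_{W\setminus j}-L_WB_i,\qquad [a_i^*,L_W]=-L_WB_i^*(1-P).$$

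By adjoints and the product rule, the commutator of any tame operator with $a_i$ or $a_i^*$ is tame.

Next, $L_W\Theta a_{T'}^*$ is tame whenever $\Theta$ is tame and $W,T'$ are disjoint subsets of $S$. This follows by induction on $|T'|$ from the identity

$$L_W\Theta a_i^*=L_{W\cup i}\,\Theta+L_W\big(B_i^*(1-P)\Theta+[\Theta,a_i^*]\big),\qquad i\notin W.$$

In particular, $M^{-1}a_Ta_{T'}^*=L_\emptyset L_T^*a_{T'}^*$ is tame.

By (4), $Ga_T^*g=M^{-1}a_Ta_{S\setminus T}a_T^*g$ is thus a sum of at most $d!$ terms $c\,\Theta g$, with $c^2\le q_{S,T}$ and $\Theta$ tame. Moving the lowering operators to the right gives $a_U\Theta=\sum_{W\subset U}\Theta_Wa_W$ with tame $\Theta_W$. Finally, $a_Wg=0$ unless $W\subset T$. $\square$

**4.3. *Summing over sets of variables.*** The eigenvalue assumption implies, for every index set $A$,

$$\lambda\|v\|^2\le\sum_{j\in A}\langle v,X_j\rangle^2\le\Lambda\|v\|^2,\qquad v\in V_A.\tag{6}$$

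Let $\theta_{j|A}=\|E_AX_j\|^2$ be the squared multiple correlation of $X_j$ with $X_A$. Apply (6), for the full index set, to an orthonormal basis of $V_A$. This gives

$$\sum_{j=1}^p\theta_{j|A}\le|A|\,\Lambda.\tag{7}$$

For $A\subset S$ and $i\in S\setminus A$, put $\kappa^S_{i|A}=(1-\theta_{i|A})K_{ii}$. The next lemma says that a large value of this quantity always involves a second variable. This pairing is the source of the exponent $\lfloor d/2\rfloor$.

LEMMA 4.3. *We have $\kappa^S_{i|A}\ge1$. If $\kappa^S_{i|A}>2$, there is an $l\in S\setminus(A\cup i)$ with*

$$\kappa^S_{i|A}\le2d\,\lambda^{-1}\theta_{l|A\cup i}.$$

PROOF. Put $\tau=(1-\theta_{i|A})^{1/2}$, $z=(X_i-E_AX_i)/\tau$ and $w=z-\tau Y_i$. Then $w$ is orthogonal to $V_{A\cup i}$, which contains the unit vector $z$. Hence $\kappa^S_{i|A}=\|\tau Y_i\|^2=1+\|w\|^2$. By (6),

$$\lambda\|w\|^2\le\sum_{l\in S}\langle w,X_l\rangle^2=\sum_{l\in S\setminus(A\cup i)}\langle z,X_l\rangle^2\le\sum_{l\in S\setminus(A\cup i)}\theta_{l|A\cup i}.$$

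If $\kappa^S_{i|A}>2$, then $\kappa^S_{i|A}\le2\|w\|^2$, and we choose $l$ giving the largest term. $\square$

Write $\beta_m=\Lambda^m\lambda^{-\lfloor m/2\rfloor}$.

LEMMA 4.4. *Fix $T$ and $m\ge1$ with $|T|+m\le d$. With sums over all $S\supset T$ such that $|S\setminus T|=m$,*

$$\text{(a)}\quad\sum_S\frac{q_{S,T}}{\omega_{S\setminus T}^2}\lesssim\Lambda^m,\qquad\qquad\text{(b)}\quad\sum_Sq_{S,T}\lesssim\beta_m.$$

PROOF. We may assume $T\ne\emptyset$. Fix $S$, and let $T\subset A\subsetneq S$. For $j\in S\setminus A$, the vector $Y_j$ is orthogonal to $V_A$, so

$$Y_j=\sum_{l\in S\setminus A}K_{jl}(X_l-E_AX_l).$$

For $i\in T$, the vector $Y_i$ is orthogonal to these $X_l$. Taking inner products and using $K_{jl}^2\le K_{jj}K_{ll}$ gives

$$|r_{ij}|\le\sum_{l\in S\setminus A}(K_{ll}\,\theta_{l|A})^{1/2}.$$

Choose $j\in S\setminus A$ to maximize $K_{jj}\theta_{j|A}$. Then

$$\max_{i\in T}r_{ij}^2\le d^2K_{jj}\,\theta_{j|A}.\tag{8}$$

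(a) Start with $A=T$ and repeatedly adjoin the chosen index. This orders $S\setminus T$ as $j_1,\dots,j_m$ in such a way that

$$\frac{q_{S,T}}{\omega_{S\setminus T}^2}\lesssim\prod_{u=1}^m\theta_{j_u|T\cup\{j_1,\dots,j_{u-1}\}}.\tag{9}$$

Distinct sets give distinct sequences. By (7), the sum of the right side over all sequences is at most $(d\Lambda)^m$.

(b) The chosen index also satisfies

$$\max_{i\in T}r_{ij}^2\le2d^2\kappa^S_{j|A}\,\theta_{j|A}.$$

This follows from (8) if $\theta_{j|A}\le1/2$, and otherwise the right side exceeds 1.

If $\kappa^S_{j|A}\le2$, adjoin $j$ alone. If not, adjoin $j$ and then the index $l$ of Lemma 4.3, bounding the factor of $q_{S,T}$ that belongs to $l$ by 1. Only the second kind of step costs a factor $\lambda^{-1}$, and it occurs at most $\lfloor m/2\rfloor$ times. For the resulting order, $\lambda^{\lfloor m/2\rfloor}q_{S,T}$ is therefore at most a constant times the product in (9). Sum as before. $\square$

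## 5. Proofs of the theorems

**5.1. *The lower end.*** We isolate the terms of order $k$ by testing the sum against a suitable family of functions. For $g\in\mathcal Q_S$, define

$$[g]_S^2=\sum_{U\subset S}\lambda^{-|S\setminus U|}\|\partial_Ug\|^2.$$

LEMMA 5.1. *For any polynomial $f$ and any $g_S\in\mathcal Q_S$,*

$$\sum_S\langle\partial_Sf,g_S\rangle\le\|f\|\Big(\sum_S[g_S]_S^2\Big)^{1/2}.$$

PROOF. Write $X=\sqrt\lambda Z+X'$, where $Z\sim\mathcal N(0,I_p)$ and $X'\sim\mathcal N(0,R-\lambda I_p)$ are independent. Let $b_i=\partial/\partial Z_i$, with adjoint $b_i^*=Z_i-b_i$. Then $\langle\partial_Sf,g_S\rangle=\langle f,\xi_S\rangle$, where $\xi_S=\lambda^{-|S|/2}b_S^*g_S$.

The function $\xi_S$ depends only on $(Z_S,X')$ and has mean zero in each $Z_i$, $i\in S$. As in Hoeffding's (1948) decomposition, the $\xi_S$ are therefore orthogonal. Since $b_Sb_S^*=\prod_{i\in S}(1+b_i^*b_i)$, we have $\|\xi_S\|^2=[g_S]_S^2$. Apply the Cauchy–Schwarz inequality. $\square$

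PROOF OF THE BOUND IN THEOREM 2.3. Let $f=\sum_{1\le|S|\le d}\phi_S$. Put $g_S=0$ for $|S|<k$, and define recursively

$$g_S=\omega_S^{-1}G\phi_S\quad(|S|=k),\qquad g_S=-\sum_{T\subsetneq S}\omega_{S\setminus T}^{-1}Ga_T^*g_T\quad(k<|S|\le d).$$

Here $G$, $a_T^*$ and $\omega$ are those belonging to $S$. By Lemma 4.1, $P_S\sum_{T\subset S}\omega_Ta_T^*g_T$ equals $\phi_S$ if $|S|=k$ and vanishes otherwise. Since $\partial_T\phi_S=0$ unless $T\subset S$,

$$\sum_T\langle\partial_Tf,g_T\rangle=\sum_S\Big\langle\phi_S,\sum_{T\subset S}\omega_Ta_T^*g_T\Big\rangle=\sum_{|S|=k}\|\phi_S\|^2.\tag{10}$$

Put $e_s=\sum_{|S|=s}[g_S]_S^2$. For $|S|=k$, (3) gives $\|\partial_Ug_S\|\le\|a_UG\phi_S\|\lesssim\|\phi_S\|$. Hence

$$e_k\lesssim\lambda^{-k}\sum_{|S|=k}\|\phi_S\|^2.$$

For larger $S$, Lemma 4.2 and the bound $\omega_{U\setminus W}^2\le\lambda^{-|U\setminus W|}$ give

$$\lambda^{-|S\setminus U|}\|\partial_UGa_T^*g_T\|^2\lesssim q_{S,T}\sum_{W\subset T}\lambda^{-|S\setminus W|}\|\partial_Wg_T\|^2=q_{S,T}\,\lambda^{-|S\setminus T|}[g_T]_T^2.$$

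Therefore

$$[g_S]_S^2\lesssim\sum_{T\subsetneq S}\lambda^{-|S\setminus T|}\frac{q_{S,T}}{\omega_{S\setminus T}^2}[g_T]_T^2.$$

Summing by Lemma 4.4(a), we get $e_s\lesssim\sum_{t=k}^{s-1}(\Lambda/\lambda)^{s-t}e_t$. By induction, $e_s\lesssim(\Lambda/\lambda)^{s-k}e_k$. Thus

$$\sum_{s\le d}e_s\lesssim\Lambda^{d-k}\lambda^{-d}\sum_{|S|=k}\|\phi_S\|^2.$$

Combining this with (10) and Lemma 5.1 proves the bound. $\square$

Summation over $k$ gives the bound for $\mu_-$ in Theorem 2.2.

PROOF OF THEOREM 2.4. Take $k=d$ above, so that $\phi_S=\prod_{i\in S}a^*(Y_i)\,g_S$ for $|S|=d$. For $W\subset S$, put $\psi_W={:}\prod_{i\in W}Y_i{:}$. Wick's ordering formula gives

$$\|\phi_S\|^2=\sum_{u=0}^d\ \sum_{|U|=|U'|=u}\langle\psi_{S\setminus U},\psi_{S\setminus U'}\rangle\,\langle\partial_Ug_S,\partial_{U'}g_S\rangle.$$

Conditional expectation acts on a Wick product factor by factor. Now $E_WY_i=0$ for $i\notin W$, while $(E_WY_i)_{i\in W}$ is the dual basis of $V_W$. Hence $E_W\psi_{W'}=0$ for $W'\ne W$ of the same size, and $\|E_W\psi_W\|\ge1$ by (3).

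It follows that $\|\sum c_W\psi_W\|^2\ge\max c_W^2$ for sums over sets of one size. The Gram matrix in the $u$th summand is therefore at least $\binom du^{-1}$ times the identity. Since $\binom du^{-1}\ge d^{-u}\ge\lambda^u$, we obtain $\|\phi_S\|^2\ge\lambda^d[g_S]_S^2$. Now (10) and Lemma 5.1 give the bound.

For independent pairs $(X_b,X_b')$ with correlation $1-\lambda$, the function $\prod_{b=1}^d(X_b-X_b')$ has variance $(2\lambda)^d$. It is a sum of $2^d$ pure interactions of order $d$, each with variance 1. This gives equality. $\square$

**5.2. *The upper end.*** We condition on the variables one or two at a time. For $|A|\le d$, put

$$N_A=\sum_\alpha a^*(v_\alpha)a(v_\alpha),$$

where $(v_\alpha)$ is an orthonormal basis of the linear forms orthogonal to $V_A$. In an adapted Hermite product basis, $N_A$ is diagonal and counts the degree in these forms. Its kernel is $\mathcal Q_A$, and it preserves $\mathcal Q_S$ for $S\supset A$. The operators $N_A$ of nested sets commute. For $i\notin A$, the derivative $\partial_i$ lowers $N_A$ by one.

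For $i\notin A$, define

$$D_{i|A}=(1-\theta_{i|A})^{1/2}\,\partial_iN_A^{-1/2},$$

where $N_A^{-1/2}$ is taken to be zero on the kernel.

LEMMA 5.2. *For every polynomial $f$,*

$$\|f\|^2\lesssim\|E_Af\|^2+\Lambda\sum_{i\notin A}\|D_{i|A}f\|^2.$$

PROOF. Let $\Gamma$ be the conditional correlation matrix of the remaining variables given $X_A$. Then

$$\|f-E_Af\|^2=\sum_\alpha\|a(v_\alpha)N_A^{-1/2}f\|^2=\sum_{i,j\notin A}\Gamma_{ij}\langle D_{i|A}f,D_{j|A}f\rangle.$$

The conditional covariance matrix has norm at most $\Lambda$. Hence the block of $\Gamma$ on which $\theta_{i|A}\le1/2$ has norm at most $2\Lambda$. By (7), the complementary block has at most $2d\Lambda$ rows, so its norm is at most $2d\Lambda$. As $\Gamma$ is nonnegative definite, $\|\Gamma\|\le(2+2d)\Lambda$. $\square$

A *chain within $A$* is a product

$$D=D_{i_n|A_n}\cdots D_{i_1|A_1},\qquad n\ge0,$$

where $i_u\notin A_u$, $A_u\cup i_u\subset A_{u+1}$ and $A_{n+1}=A$. It is also a chain within any larger set. For $S\supset A$ it preserves $\mathcal Q_S$, and we put $\kappa_S(D)=\prod_u\kappa^S_{i_u|A_u}$.

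LEMMA 5.3. *If $D$ is a chain within $A\subset S$ and $\phi\in H_S$, then $\|D\phi\|^2\le\kappa_S(D)\|\phi\|^2$. If $A\neq S$, then also*

$$\|E_AD\phi\|^2\lesssim q_{S,A}\,\kappa_S(D)\|\phi\|^2.$$

PROOF. On $\mathcal Q_S$, the factor $D_{i_u|A_u}$ equals $(\kappa^S_{i_u|A_u})^{1/2}a_{i_u}N_{A_u}^{-1/2}$. The operator $a_{i_u}N_{A_u}^{-1/2}$ is a contraction, because the unit vector in the direction of $Y_{i_u}$ can be taken as one of the $v_\alpha$ for $A_u$. This proves the first claim.

Moving all derivatives to the right gives $D=\kappa_S(D)^{1/2}Fa_I$ on $\mathcal Q_S$, where

$$I=\{i_1,\dots,i_n\}\subset A,\qquad F=\prod_{u=1}^n(N_{A_u}+n-u+1)^{-1/2}.$$

Here $Fa_I$ is a contraction, and $F$ is symmetric and preserves $\mathcal Q_A$. For $h\in\mathcal Q_A$, Lemma 4.1, (4) and (3) give

$$\|P_Sa_I^*Fh\|\le\|a_{S\setminus A}a_I^*Fh\|\lesssim q_{S,A}^{1/2}\|a_I^*Fh\|\le q_{S,A}^{1/2}\|h\|.$$

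Since $\langle Fa_I\phi,h\rangle=\langle\phi,P_Sa_I^*Fh\rangle$, the second claim follows. $\square$

PROOF OF THE BOUND FOR $\mu_+$. Fix $1\le s\le d$. We show, by induction on $m=s-|A|$, that

$$\Big\|D\sum_S\phi_S\Big\|^2\lesssim\beta_m\sum_S\kappa_S(D)\|\phi_S\|^2\tag{11}$$

for every chain $D$ within $A$ and every family $\phi_S\in H_S$ indexed by sets $S\supset A$ of size $s$. The case $m=0$ is contained in Lemma 5.3.

Let $m\ge1$, put $t_S=\kappa_S(D)\|\phi_S\|^2$, and apply Lemma 5.2 to $f=D\sum\phi_S$. By Lemma 5.3 and Lemma 4.4(b),

$$\|E_Af\|^2\lesssim\Big(\sum_S(q_{S,A}t_S)^{1/2}\Big)^2\lesssim\beta_m\sum_St_S.$$

Now fix $i\notin A$. Only sets containing $i$ contribute to $D_{i|A}f$. Put such a set in class 0 if $\kappa^S_{i|A}\le2$. Otherwise put it in class $l$, for one index $l$ supplied by Lemma 4.3. The latter case can occur only if $m\ge2$. Let $f_0$ and $f_l$ be the contributions of the classes to $D_{i|A}f$.

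Apply the induction hypothesis to the chain $D_{i|A}D$, within $A\cup i$ for class 0 and within $A\cup\{i,l\}$ for class $l$. This gives

$$\|f_0\|^2\lesssim\beta_{m-1}\sum_{\text{class }0}t_S,\qquad \|f_l\|^2\lesssim\beta_{m-2}\,\lambda^{-1}\theta_{l|A\cup i}\sum_{\text{class }l}t_S.$$

By the Cauchy–Schwarz inequality and (7),

$$\Lambda\|D_{i|A}f\|^2\lesssim\big(\Lambda\beta_{m-1}+\Lambda^2\lambda^{-1}\beta_{m-2}\big)\sum_{S\ni i}t_S\le2\beta_m\sum_{S\ni i}t_S,$$

where the term with $\beta_{m-2}$ is absent if $m=1$. Summing over $i$ counts each $S$ at most $d$ times. This proves (11).

Take $A=\emptyset$ and the empty chain, and add over $s\le d$. The result is $\mu_+\lesssim\beta_d$. $\square$

**5.3. *Attainment of the bounds.*** To extend Section 3.1 to every $d$, we must show that a certain contrast of main effects does not vanish. Rescaling the variables does not change $H_S$ or the operators $a_i$, so we may use unstandardized variables.

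Consider the one-factor model $X_j=Z+w_j^{-1/2}\eta_j$, $j\le d$, with $w_j>0$ and independent standard normal $Z,\eta_j$. Repeated use of Lemma 4.1 decomposes ${:}X_1\cdots X_d{:}$ into terms $\phi_S\in H_S$ of the $d$th chaos. Its main effect in $X_1$ has the form $c(w_1,\dots,w_d)\,{:}X_1^d{:}$. For $w_+,w_->0$, define

$$\gamma(w_+,w_-)=\sum_{\epsilon_2,\dots,\epsilon_d=\pm}\epsilon_2\cdots\epsilon_d\;c(w_+,w_{\epsilon_2},\dots,w_{\epsilon_d}).$$

LEMMA 5.4. *The function $\gamma$ is rational and not identically zero.*

PROOF. Identify Wick monomials in $X$ with ordinary monomials in indeterminates $x$. Then $a^*(X_j)$ becomes multiplication by $x_j$, and $\partial_j$ remains differentiation. The vector $Y_j/K_{jj}$ is the residual of $X_j$ on $X_{S\setminus j}$. By Lemma 4.1, $\phi_S=y_Sg_S$, where $g_S$ is homogeneous of degree $d-|S|$ in $x_S$ and

$$y_S=\prod_{j\in S}(x_j-\hat z_{S\setminus j}),\qquad \hat z_U=\frac{\sum_{l\in U}w_lx_l}{1+\sum_{l\in U}w_l}.$$

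The terms are determined from the largest set downward by

$$\partial_S(y_Sg_S)=\partial_S\Big(x_1\cdots x_d-\sum_{S'\supsetneq S}\phi_{S'}\Big).$$

The map $g\mapsto\partial_S(y_Sg)$ is the operator $M$, so its determinant on the polynomials in question is at least 1. By Cramer's rule, the coefficients of $g_S$ are rational in $w$, and they converge whenever all the forms $\hat z_U$ converge.

Fix the signs, and let $A$ consist of 1 and the indices with sign $+$. Let $w_+\to\infty$ and $w_-\to0$. Then $\hat z_U$ tends to the mean of the $x_l$ with $l\in U\cap A$, or to zero if there are none. Consider the limiting identity $x_1\cdots x_d=\sum_S\phi_S$.

First put $x_l=0$ for $l\in A$. The left side vanishes, and so does every $y_S$ with $S\cap A\ne\emptyset$. The terms with $S\cap A=\emptyset$ are unaffected by this substitution, so their sum is identically zero.

Next put all $x_l=1$. If $S$ meets $A$ and $|S|\ge2$, then $S\setminus j$ meets $A$ for some $j\in S$, and so $y_S=0$. Only the main effects of the variables in $A$ remain. Their coefficients are equal by symmetry and add up to 1. Thus $c\to1/|A|$, and

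$$\gamma\to\sum_{u=0}^{d-1}\binom{d-1}{u}\frac{(-1)^{d-1-u}}{u+1}=\int_0^1(t-1)^{d-1}\,dt\neq0.\qquad\square$$

PROOF OF ATTAINMENT IN THEOREMS 2.2 AND 2.3. Let $\lambda\le1/2$ and $\Lambda\ge3$. By Lemma 5.4, we can fix $w_+,w_-\in(0,1/(4d)]$, depending only on $d$, with $\gamma\ne0$. Put $n=\lfloor2\Lambda/3\rfloor\ge2$, and take $2d$ groups of variables

$$X_{b\epsilon t}=Z+w_\epsilon^{-1/2}\eta_{b\epsilon t},\qquad b\le d,\quad\epsilon=\pm,\quad t\le n.$$

The errors are standard normal, independent of $Z$ and independent between groups. Within a group they are jointly Gaussian with common correlation $-(1-2\lambda)/(n-1)$. Their correlation matrix then has eigenvalues in $[2\lambda,2]$, and their mean has variance $2\lambda/n$.

Standardization multiplies each error covariance matrix by $1/(1+w_\epsilon)\in[\frac12,1]$. The factor contributes a rank-one matrix of trace at most $2dn/(4d)=n/2$. Since $2+n/2\le\Lambda$, we have $R\in\mathcal R(\lambda,\Lambda)$.

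The contrasts $U_b=\bar X_{b+}-\bar X_{b-}$ are independent. Hence $f=U_1\cdots U_d$ equals their Wick product, and $\|f\|^2\lesssim(\lambda/n)^d$. By multilinearity,

$$f=n^{-d}\sum_{\epsilon,t}\epsilon_1\cdots\epsilon_d\;{:}X_{1\epsilon_1t_1}\cdots X_{d\epsilon_dt_d}{:}.$$

Each summand involves $d$ variables that follow the model of Lemma 5.4. Decomposing the summands, we find that the main effect of $X_{1+t}$ in $f$ is $n^{-1}\gamma\,{:}X_{1+t}^d{:}$. These $n$ effects have total variance at least $\gamma^2/n$. Therefore

$$\mathrm{VIF}_{1,d}\gtrsim\frac{n^{d-1}}{\lambda^d}\gtrsim\frac{\Lambda^{d-1}}{\lambda^d},\qquad\mu_-\le\frac1{\mathrm{VIF}_{1,d}}\lesssim\frac{\lambda^d}{\Lambda^{d-1}}.$$

The remaining cases follow by taking products. Joining independent blocks of variables preserves $\mathcal R(\lambda,\Lambda)$. A product of pure interactions from independent blocks is a pure interaction, and the variances multiply.

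For $\mathrm{VIF}_{k,d}$, multiply $k$ independent examples of the kind just built, of orders $d-k+1,1,\dots,1$. The terms of order $k$ are the products of their main effects. This gives $\mathrm{VIF}_{k,d}\gtrsim\Lambda^{d-k}/\lambda^d$.

For $\mu_+$, multiply $\lfloor d/2\rfloor$ independent copies of the function in (2). If $d$ is odd, take one more copy of that design and multiply by its linear principal component with eigenvalue $\lambda+2nm\lambda\gtrsim\Lambda$, in the notation of Section 3.2. This gives $\mu_+\gtrsim\beta_d$.

Joining the examples for $\mu_-$ and $\mu_+$ gives one matrix that attains both orders. $\square$

## 6. Discussion: extensions and open problems

Theorem 2.3 can be applied to the difference of two fits of order $d$. If they differ by $\delta^2$ in mean square, their terms of order $k$ differ in total by at most a constant times $\delta^2\Lambda^{d-k}/\lambda^d$. The examples show that a check of the smallest correlation eigenvalue cannot certify the main effects of an interaction model uniformly in the number of variables. They also limit what can be proved for any class of distributions that contains the Gaussians.

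The bounds remain valid if some spaces $H_S$ are omitted or replaced by subspaces. They do not directly cover spline interactions that are orthogonalized only against spline main effects.

Several questions remain. Our orders describe the worst case in $\mathcal R(\lambda,\Lambda)$, and a particular $R$ may behave much better. For diagnostic purposes it would be useful to know whether polynomials of degree at most $d$ determine $\mu_\pm$ up to constants for every single $R$, as linear functions do when $d=1$. We have not tracked the growth of the constants with $d$, and we make no claim of attainment when $\lambda>1/2$ or $\Lambda<3$. Finally, we do not know whether the restriction $\lambda\le1/d$ can be removed from Theorem 2.4.
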